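\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bt}{\mathbf{t}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bk}{\mathbf{k}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cX}{\mathcal{X}}\newcommand{\cR}{\mathcal{R}}

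\begin{document}

\title{\textbf{Minimax estimation of identifiable causal effects of continuous interventions: the width of an effect}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal rates for the effect of a continuous intervention have mostly been studied under back-door adjustment.
We treat every identifiable conditional effect in every semi-Markovian graph.
Up to a second-order remainder, the effect is a plug-in value plus a sum of ordinary regressions, and we determine exactly which continuous variables these regressions must take as joint inputs.
This defines the \emph{width} $w$ of the effect, in which a variable of smoothness $s$ counts $1/s$.
For every graph, the pointwise minimax error from $N$ observations lies between constant multiples of $N^{-1/(2+w)}$ and $N^{-1/(2+w)}+N^{-4/(4+d+w)}$, where $d$ is a local dimension of the graph.
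The rate is therefore exactly $N^{-1/(2+w)}$ when $d\le 4+3w$, and no weaker condition on $(w,d)$ guarantees this.
The width can stay constant as the number of treatments grows, even under hidden confounding.
\end{abstract}

\section{Introduction}

Pearl's $do$ operation describes the distribution that a system would have after an intervention [Pearl 2009].
If some variables are hidden, the observed distribution may fail to determine it.
Complete graphical solutions of this identification problem are known, for conditional effects as well as unconditional ones [Tian and Pearl 2002; Huang and Valtorta 2006; Shpitser and Pearl 2006a,b].

Estimation is less well understood when the treatments are continuous.
[Kitazawa 2022a] proposed to write an identifiable effect $E[Y|do(\bX),\bZ]$ as a regression on $\bZ$ plus one univariate regression for each treatment, so that any supervised learner could be used.
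The main theorem there assumes that $\bZ$ contains all remaining observed variables, that $\bX$ consists of ancestors of $Y$, and that $\bZ$ contains no common descendant of $\bX$ and $Y$.
That theorem is false as stated (Section~\ref{sec:disc}).
It does, however, raise a good question.
Into how small regressions can an identifiable effect be split, and how accurately can the effect then be learned?

Related work answers parts of this question.
For graphs with hidden variables, there are weighted and debiased estimators, mainly for discrete treatments [Jung et al.\ 2021; Bhattacharya et al.\ 2022; Guo and Nabi 2024].
For continuous treatments under back-door adjustment, there are pseudo-outcome regressions [Kennedy et al.\ 2017], balancing weights [Kitazawa 2022b], higher-order estimators [Bonvini and Kennedy 2022] and minimax results for kernel ridge regression [Kim and Wang 2026].
The closest work is [Kallus and Uehara 2020], on $n$ sequential continuous actions without hidden confounding.
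With two derivatives and rate conditions on nuisance estimators, they obtain mean squared error $N^{-4/(n+4)}$ in general and $N^{-4/5}$ for Markov processes, and they conjecture that the latter is minimax.
We know of no earlier work that finds the rate for continuous interventions in a general graph.

In this paper we answer the question for every identifiable effect, without any of the three assumptions above.
We give a valid additive decomposition into regressions and prove that their continuous inputs cannot be reduced.
We prove a minimax lower bound for each individual graph.
We then construct an estimator that attains it under a sharp smoothness condition, with no logarithmic loss and no assumed rates for nuisance estimators.
The two exponents of Kallus and Uehara correspond to the widths $n/2$ and $1/2$.

The paper has five parts.
After this introduction, Section~\ref{sec:not} fixes the notation.
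Section~\ref{sec:main} states the Main Theorem and the algorithms.
Section~\ref{sec:disc} discusses examples, and Section~\ref{sec:conc} concludes.
The proofs are in the appendix.

\section{Notation and Definitions}\label{sec:not}

Capital letters are variables, small letters are their values, and bold letters are sets.
Let $G$ be a known acyclic graph on the observed variables $\bV$, with directed and bidirected edges.
We write $G[\bB]$ for the subgraph induced by $\bB$.
Its \emph{$C$-components} are its connected components with respect to bidirected edges.
The set $Pa(\bB)$ consists of all parents in $G$ of members of $\bB$, and may meet $\bB$.
The set of ancestors $An(\bB)_G$ includes $\bB$.

Each variable $V$ is either continuous, with domain $\cX_V=[0,1]$, or binary, with $\cX_V=\{0,1\}$.
All integrals and densities refer to the uniform probability measures on these domains and their products $\cX_{\bB}$.

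A \emph{model} $M$ has independent hidden variables $\mathbf U$, one for each bidirected edge, with arbitrary domains.
For each $V\in\bV$ it has a bounded measurable conditional density $P_V$ of $V$, given its parents and the hidden variables of its edges.
The $C$-factors of [Tian and Pearl 2002] are
\[
Q[\bB](\bv)=E_{\mathbf U}\prod_{V\in\bB}P_V(v\,|\,\bv_{Pa(V)},\mathbf U),\qquad \bB\subseteq\bV .
\]
The function $Q[\bB]$ depends only on $\bB\cup Pa(\bB)$.
The observed density is $p=Q[\bV]$, and the density after $do(\bX=\bx)$ is $Q[\bV\setminus\bX]$ evaluated at $\bx$.
Conditional expectations are always computed pointwise from these densities.
If $p>0$, then every $Q[\bB]>0$, because the $P_V$ are bounded.

Give each continuous variable a smoothness $s_V>0$, and put
\[
\nu(\bB)=\sum_{V\in\bB,\ V\text{ continuous}}1/s_V .
\]
The $C^s$ norm of a function on $[0,1]$ is the maximum of the sup norms of its derivatives of order $0,\dots,l=\lceil s\rceil-1$ and the $(s-l)$-H\"older constant of the $l$-th derivative.
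Fix $L\ge2$.
Let $\cM$ be the class of models such that $1/L\le p\le L$ everywhere and $p$ has $C^{s_V}$ norm at most $L$ in each continuous coordinate $V$, for all values of the other coordinates.
Marginals of $p$ inherit both properties.

Identifiability has the usual graphical meaning of [Shpitser and Pearl 2006b].

\section{Main Theorem}\label{sec:main}

Let $\{Y\}$, $\bX$ and $\bZ$ be any disjoint subsets of $\bV$.
Put $\bS=\bX\cup\bZ$ and fix any point $\bt=(\bx,\bz)\in\cX_{\bS}$.
Our target and its minimax risk are
\[
\theta=E[Y|do(\bX=\bx),\bZ=\bz],\qquad
\cR_N=\inf_{\hat\theta}\sup_{M\in\cM}\big(E_M(\hat\theta-\theta)^2\big)^{1/2},
\]
where $\hat\theta$ uses $N$ independent observations from $p$.

\subsection{Graph structure that determines the rate}

\begin{definition}[Active components and width]\label{def:width}
Let $\bA=An(\{Y\}\cup\bZ)_{G[\bV\setminus\bX]}$.
For a $C$-component $\bD$ of $G[\bA]$, let
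\[
\bF_{\bD}=\bD\cup Pa(\bD),\qquad \bT_{\bD}=\bF_{\bD}\cap\bS,\qquad \bR_{\bD}=\bF_{\bD}\setminus\bS .
\]
Two components $\bD,\bD'$ are \emph{linked} if $\bR_{\bD}\cap\bR_{\bD'}\ne\emptyset$.
A component is \emph{active} if it contains $Y$, or if a chain of links joins it to the one that does.
Let $\cA$ be the set of active components.

For $\bD\in\cA$, let $\bC_{\bD}$ be the $C$-component of $G[An(\bD)_G]$ containing $\bD$, and let $\bH_{\bD}=\bC_{\bD}\cup Pa(\bC_{\bD})$.
The \emph{width} and the \emph{local dimension} of the effect are
\[
w=\max_{\bD\in\cA}\nu(\bT_{\bD}),\qquad d=\max_{\bD\in\cA}\nu(\bH_{\bD}).
\]
\end{definition}

Both numbers are computable in polynomial time, and $w\le d$.
Inactive components cancel from $\theta$; this idea goes back to [Tian 2004].

Write $p_{\bD}$ for the marginal density of $\bH_{\bD}$.
A \emph{pilot} is any family $q=(q_{\bD})_{\bD\in\cA}$ of measurable functions $q_{\bD}:\cX_{\bH_{\bD}}\to[1/L,L]$.
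It need not be smooth, normalized or compatible with $G$.
We measure its error by
\[
\rho(q)^2=\sum_{\bD\in\cA}\ \sum_{\bT\subseteq\bT_{\bD}}\int_{\cX_{\bH_{\bD}\setminus\bT}}(p_{\bD}-q_{\bD})^2(\bt_{\bT},u)\,du .
\]

\subsection{Main theorem}

Below, $C$ and $c$ are positive constants that depend only on the graph, the query, the domains, the $s_V$ and $L$.
Constants in the lower bounds may also depend on $\bt$.

\begin{theorem}\label{thm:main}
Suppose that $P(Y|do(\bX),\bZ)$ is identifiable in $G$.
\begin{enumerate}
\item[(i)] \emph{Decomposition.}
From any pilot $q$ and the point $\bt$, one can compute a number $\Phi(q)$ and pseudo-outcomes $\widetilde Y_{\bD,\bT}$, which are functions of $\bH_{\bD}\setminus\bT$ bounded by $C$, such that for every $M\in\cM$
\begin{equation}\label{eq:dec}
\Big|\theta-\Phi(q)-\sum_{\bD\in\cA}\sum_{\bT\subseteq\bT_{\bD}}E[\widetilde Y_{\bD,\bT}|\bT=\bt_{\bT}]\Big|\le C\rho(q)^2 .
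\end{equation}

\item[(ii)] \emph{The inputs are necessary.}
Let $\mathcal T$ be a nonempty family of subsets of $\bS$.
Suppose that for every $M_0\in\cM$, with density $p_0$, there are numbers $a,K$ and bounded measurable functions $f_{\bT}$ such that for all $M\in\cM$
\begin{equation}\label{eq:nec}
\Big|\theta-a-\sum_{\bT\in\mathcal T}E[f_{\bT}(\bV)|\bT=\bt_{\bT}]\Big|\le K\|p-p_0\|_\infty^2 .
\end{equation}
Then, for every $\bD\in\cA$, some member of $\mathcal T$ contains all continuous variables of $\bT_{\bD}$.

\item[(iii)] \emph{Minimax rate.}
For all $N\ge1$,
\begin{equation}\label{eq:rate}
c\,N^{-\frac1{2+w}}\ \le\ \cR_N\ \le\ C\Big(N^{-\frac1{2+w}}+N^{-\frac4{4+d+w}}\Big).
\end{equation}
In particular, $\cR_N\asymp N^{-1/(2+w)}$ whenever $d\le4+3w$.

\item[(iv)] \emph{Sharpness.}
For every pair $0\le w<d$, there are a graph, smoothness indices and an identifiable effect with these values for which $\cR_N$ has the order of the upper bound in (\ref{eq:rate}).
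\end{enumerate}
\end{theorem}

Suppose, for instance, that all variables are continuous with the same smoothness $s$.
Let $k=\max_{\cA}|\bT_{\bD}|$ and $k'=\max_{\cA}|\bH_{\bD}|$.
Then the minimax rate is
\[
N^{-s/(2s+k)}\qquad\text{whenever}\quad s\ge(k'-3k)/4 ,
\]
and hence for every $s>0$ if $k'\le3k$.
This is the rate of a regression on $k$ inputs, however many treatments and covariates there are.

Part (i) gives a guarantee that does not depend on the learning algorithm.

\begin{corollary}\label{cor}
Let $\mu_{\bD,\bT}=E[\widetilde Y_{\bD,\bT}|\bT=\cdot\,]$, with the pilot held fixed.
For arbitrary learners, the output of Algorithms~\ref{alg:1} and~\ref{alg:2} satisfies
\[
|\hat\theta-\theta|\le\sum_{\bD,\bT}|\hat\mu_{\bD,\bT}(\bt_{\bT})-\mu_{\bD,\bT}(\bt_{\bT})|+C\rho(q)^2 .
\]
However rough the pilot is, $\mu_{\bD,\bT}$ has $C^{s_V}$ norm at most $C$ in each continuous coordinate $V$.
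If the learner attains the usual root mean squared error $O(N^{-1/(2+\nu(\bT))})$ at $\bt_{\bT}$ uniformly over such regression problems, then $\hat\theta$ has root mean squared error
\[
O\big(N^{-1/(2+w)}+(E\rho(q)^4)^{1/2}\big).
\]
\end{corollary}

\subsection{Algorithms}

The meta-algorithm has a building phase and an estimating phase.
The pilot can itself come from supervised learning, by the standard device of classifying the data against uniform noise and taking the odds.
A regression on the empty set is a sample mean.

\begin{algorithm}[H]
\caption{Building the models}\label{alg:1}
\begin{algorithmic}[1]
\Require graph $G$, query $(Y,\bX,\bZ)$, point $\bt$, data split into two halves
\State Find $\cA$, $\bT_{\bD}$ and $\bH_{\bD}$ from Definition~\ref{def:width}.
\State On the first half, fit each $p_{\bD}$ and clip the fit to $[1/L,L]$, giving $q_{\bD}$.
\For{$\bD\in\cA$ and $\bT\subseteq\bT_{\bD}$}
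\State On the second half, compute $\widetilde Y_{\bD,\bT}$ by (\ref{eq:pseudo}).
\State Regress $\widetilde Y_{\bD,\bT}$ on $\bT$ with any learner, giving $\hat\mu_{\bD,\bT}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Estimating the effect}\label{alg:2}
\begin{algorithmic}[1]
\State Compute $\Phi(q)$ by (\ref{eq:Phi}).
\State \Return $\hat\theta=\Phi(q)+\sum_{\bD,\bT}\hat\mu_{\bD,\bT}(\bt_{\bT})$.
\end{algorithmic}
\end{algorithm}

The estimator behind (\ref{eq:rate}) goes further, and a histogram suffices as its pilot.
It expands $\Phi$ around the pilot to a fixed finite order and estimates each term by the multiscale sum (\ref{eq:Bhat}).

\section{Examples and Discussion}\label{sec:disc}

In the first two examples, all variables are continuous with smoothness $s$.
The rates are exact for every $s>0$.

\paragraph{Many confounded treatments.}
Let $n\ge2$.
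Take $X_i\to M_i\to W_i$ and $X_i\leftrightarrow W_i$ for $i\le n$, and $W_i\to M_{i+1}$ for $i<n$.
Let $Y=W_n$, $\bX=\{X_1,\dots,X_n\}$ and $\bZ=\emptyset$.
The effect is identifiable, and the active components are the singletons $\{M_i\}$ and $\{W_i\}$.
Thus $w=1/s$ and $d=3/s$.
The joint effect of all $n$ treatments has the univariate rate $N^{-s/(2s+1)}$.

Now add the edges $M_i\leftrightarrow M_{i+1}$.
The effect remains identifiable, but the $M_i$ form one component, so $w=n/s$ and $d=(3n-1)/s$.
The rate becomes $N^{-s/(2s+n)}$.
Confounding that is harmless for identification can therefore change the exponent.

\paragraph{Covariates caused by the outcome.}
Take $X\to Y$ and $Y\to Z_j$ for $j\le k$, and condition on all the $Z_j$.
The effect is a function of $k+1$ arguments, but $w=1/s$ and $d=2/s$, so the rate is $N^{-s/(2s+1)}$.
Adding the edges $Z_j\leftrightarrow Z_{j+1}$ changes it to $N^{-s/(2s+k)}$.

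\paragraph{Why subtracting means is not enough.}
For one treatment, the formula of [Kitazawa 2022a] is
$E[Y|Z=z]+E[\widetilde Y|\widetilde X=x-E[X|Z=z]]$,
where $\widetilde X=X-E[X|Z]$ and $\widetilde Y=Y-E[Y|Z]$.
The experiment in that paper has $Z$ uniform on $[0,1]$, $X=\sin Z+\xi$ and $Y=XZ+\varepsilon$, with independent centered noises.
Then $\widetilde X=\xi$ and $\widetilde Y=\xi Z+\varepsilon$, so the formula gives $z\sin z+(x-\sin z)/2$.
The true effect $xz$ exceeds this by
\[
(z-\tfrac12)(x-\sin z),
\]
which vanishes at the only value plotted there, $z=1/2$.
The proof in that paper treats mean independence as independence.
Theorem~\ref{thm:main} says when the goal of using univariate regressions can be met.
For continuous variables, a decomposition (\ref{eq:nec}) with at most one input per regression exists if and only if $|\bT_{\bD}|\le1$ for every active $\bD$.

\paragraph{Scope.}
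Part (i) and the upper bound remain true, with the same proofs, if $Y$ is replaced by a bounded function of $Y$.
They therefore cover the interventional distribution function.

When $d>4+3w$, we determine the worst rate among graphs with given $(w,d)$, but not the rate of each graph.
The second exponent in (\ref{eq:rate}) has the form familiar from back-door problems [Robins et al.\ 2009; Bonvini and Kennedy 2022; Kennedy et al.\ 2024].
Those papers attach smoothness to nuisance functions, whereas we attach it to variables, so our theorem does not contain theirs.
Our results are statistical: the constants depend on the graph, the integrals may be costly to compute, and the optimal estimator uses the $s_V$.

\section{Conclusion}\label{sec:conc}

Up to a second-order error, every identifiable conditional effect is a plug-in value plus a sum of regressions on subsets of the $\bT_{\bD}$, and no smaller sets of continuous inputs suffice.
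The largest weighted size $w$ of these sets gives the lower bound $N^{-1/(2+w)}$ for every graph.
This bound is the minimax rate when $d\le4+3w$, and that condition is sharp in terms of $w$ and $d$.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bhattacharya, R., Nabi, R. and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. \emph{JMLR} 23(295).
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\item Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825, revised 2026.
\item Evans, R. J. (2018). Margins of discrete Bayesian networks. \emph{Ann. Statist.} 46.
\item Guo, A. and Nabi, R. (2024). Average causal effect estimation in DAGs with hidden variables: beyond back-door and front-door criteria. arXiv:2409.03962.
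\item Huang, Y. and Valtorta, M. (2006). Identifiability in causal Bayesian networks: a sound and complete algorithm. \emph{AAAI}.
\item Jung, Y., Tian, J. and Bareinboim, E. (2021). Estimating identifiable causal effects through double machine learning. \emph{AAAI}.
\item Kallus, N. and Uehara, M. (2020). Doubly robust off-policy value and gradient estimation for deterministic policies. arXiv:2006.03900.
\item Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52.
\item Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{JRSS B} 79.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.
\item Kim, S.-J. and Wang, K. (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.
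\item Kitazawa, Y. (2022a). Estimating the average causal effect of intervention in continuous variables using machine learning. arXiv:2203.03916.
\item Kitazawa, Y. (2022b). Generalized balancing weights via deep neural networks. arXiv:2211.07533.
\item Pearl, J. (2009). \emph{Causality}, 2nd ed. Cambridge University Press.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\item Shpitser, I. and Pearl, J. (2006a). Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{AAAI}.
\item Shpitser, I. and Pearl, J. (2006b). Identification of conditional interventional distributions. \emph{UAI}; arXiv:1206.6876.
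\item Tian, J. (2002). \emph{Studies in Causal Reasoning and Learning}. PhD thesis, UCLA.
\item Tian, J. (2004). Identifying conditional causal effects. \emph{UAI}.
\item Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. \emph{AAAI}.
\end{list}}

\appendix

\section{Proof of Theorem}

We first recall the calculus of $C$-factors [Tian 2002].
Fix a topological order, and let $\bB_{\le V}$ and $\bB_{<V}$ be the initial segments of $\bB$.
For $\bB'\subseteq\bB$ and $p>0$, the following identities hold pointwise.
\begin{enumerate}
\item[Q1.] If no directed edge goes from $\bB\setminus\bB'$ to $\bB'$, then $Q[\bB']=\int Q[\bB]\,d\bv_{\bB\setminus\bB'}$.
\item[Q2.] If no bidirected edge joins $\bB\setminus\bB'$ and $\bB'$, then $Q[\bB]=Q[\bB']\,Q[\bB\setminus\bB']$. Consequently
\[
\frac{Q[\bB_{\le V}]}{Q[\bB_{<V}]}=\frac{Q[\bB'_{\le V}]}{Q[\bB'_{<V}]}\quad(V\in\bB'),\qquad
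Q[\bB']=\prod_{V\in\bB'}\frac{Q[\bB_{\le V}]}{Q[\bB_{<V}]} .
\]
\end{enumerate}
For Q1, integrate in reverse topological order.
For Q2, use the independence of the hidden variables, apply the factorization to the initial segments, and telescope.
By Q1, the terms in the last product are marginals of $Q[\bB]$.

Call a set \emph{reachable} if it can be obtained from $\bV$ by finitely many steps $\bB\mapsto\bB'$ of these two kinds.
We use the following two published results.

\begin{theorem}[Huang and Valtorta 2006; Shpitser and Pearl 2006a]\label{thm:id}
$P(\bB|do(\bX))$ is identifiable if and only if every $C$-component of the subgraph induced by $An(\bB)_{G[\bV\setminus\bX]}$ is reachable.
\end{theorem}

\begin{theorem}[Shpitser and Pearl 2006b, Corollary 1 and Theorem 6]\label{thm:idc}
There is a unique maximal $\bZ'\subseteq\bZ$ to which rule 2 of the $do$-calculus applies, giving
$P(Y|do(\bX),\bZ)=P(Y|do(\bX,\bZ'),\bZ\setminus\bZ')$.
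The left side is identifiable if and only if $P(Y,\bZ\setminus\bZ'|do(\bX,\bZ'))$ is identifiable.
\end{theorem}

Let $\bR=\bigcup_{\bD\in\cA}\bR_{\bD}$, so that $Y\in\bR\subseteq\bA\setminus\bZ$.
By Q1 and Q2, the interventional density of $\bA$ is the product of $Q[\bD]$ over all $C$-components of $G[\bA]$.
Inactive factors involve no variable of $\bR$, and active factors involve only $\bR\cup\bS$.
The inactive ones therefore cancel, and
\begin{equation}\label{eq:theta}
\theta=\frac{\int y\prod_{\bD\in\cA}Q[\bD]\,d\bv_{\bR}}{\int\prod_{\bD\in\cA}Q[\bD]\,d\bv_{\bR}}\qquad\text{at }\bv_{\bS}=\bt .
\end{equation}
We also note that
\begin{equation}\label{eq:child}
\text{every }V\in\bR\setminus\{Y\}\text{ has a child in an active component.}
\end{equation}
Indeed, $V$ lies in $\bA\setminus(\{Y\}\cup\bZ)$, so it has a child in $\bA$.
The component $\bD$ of that child has $V\in\bR_{\bD}$, so it is active.

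\subsection{Lemmas}

We begin with a family of models in which each active component can be changed separately.
Parity constructions along bidirected trees appear in [Shpitser and Pearl 2006a] and [Evans 2018].
The additional point needed here is Lemma~\ref{lem:irr}, which shows that the conditional effect responds to every one of these changes.

Fix an even $C^\infty$ function $\phi$ on $\mathbb R$, supported in $[-1,1]$, with $|\phi|\le1$, $\phi(0)=1$ and $\int_0^1\phi=0$.
Choose $h_0\in(0,1]$ no larger than the distance to $\{0,1\}$ of any coordinate of $\bt$ that lies in $(0,1)$.
For continuous $V\in\bS$ and a bandwidth $h_V\le h_0$, put $\phi_V(v)=\phi((v-t_V)/h_V)$.
For binary $V\in\bS$, let $\phi_V$ be $1$ at $t_V$ and $-1$ at the other point.
In all cases $\int\phi_V=0$ and $\phi_V(t_V)=1$.
Define
\[
\chi_{\bD}(\bv)=\prod_{V\in\bT_{\bD}}\phi_V(v)\prod_{V\in\bD\cap\bR}(2v-1)\prod_{V\in Pa(\bD)\cap\bR}v ,
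\]
where each $\bD\in\cA$ may use its own bandwidths.

\begin{lemma}\label{lem:par}
For every $\eta\in[0,1)^{\cA}$, there is a model in which
\[
Q[\bB]=\prod_{\bD\in\cA:\ \bD\subseteq\bB}(1+\eta_{\bD}\chi_{\bD})\qquad\text{for all }\bB\subseteq\bV .
\]
\end{lemma}

\begin{proof}
Put $P_V=1$ outside the active components.
In an active $\bD$, choose a spanning tree of bidirected edges and place independent uniform signs $U_e$ on its edges.
Each $V\in\bD$ has a factor of mean zero in $\chi_{\bD}$, namely $\phi_V(v)$ or $2v-1$.
Assign this factor to $V$.
Every other factor of $\chi_{\bD}$ is a function of one variable in $Pa(\bD)$, and we assign it to a child of that variable in $\bD$.
Let $\gamma_V$ be the product of the factors assigned to $V$, and set
\[
P_V=1+\eta_{\bD}^{1/|\bD|}\,\gamma_V\prod_{\text{tree edges }e\ni V}U_e .
\]
This is a positive conditional density with the permitted arguments.
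Expand $\prod_{V\in\bB\cap\bD}P_V$ and average over the signs.
The term of a subset survives only if each tree edge has zero or two endpoints in it.
As the tree is connected, that subset is empty or is all of $\bD$.
Different components use independent signs, and the formula follows.
\end{proof}

\begin{lemma}\label{lem:irr}
Fix $\bD\in\cA$. In the models of Lemma~\ref{lem:par},
\[
\theta=\frac{a_0+a_1\eta_{\bD}}{b_0+b_1\eta_{\bD}},
\]
where $a_0,a_1,b_0,b_1$ are polynomials in the other coordinates of $\eta$ that do not depend on the bandwidths.
The polynomial $a_1b_0-a_0b_1$ is not zero.
\end{lemma}

\begin{proof}
Set $\bv_{\bS}=\bt$, so that every $\phi_V$ equals $1$.
Add an index $*$ with $\chi_*=y$, and let $\cA_*=\cA\cup\{*\}$.
Define
\[
\Pi=\int\prod_{j\in\cA_*}(1+\eta_j\chi_j)\,d\bv_{\bR}
=b_0+b_1\eta_{\bD}+\eta_*(a_0+a_1\eta_{\bD}).
\]
The formula for $\theta$ is then (\ref{eq:theta}).
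We show that $\Pi$ is irreducible over $\mathbb R$.

For $\cC\subseteq\cA_*$, the coefficient of $\prod_{j\in\cC}\eta_j$ is
\[
W(\cC)=\prod_{V\in\bR}m_V(\alpha_V,\beta_V),\qquad m_V(\alpha,\beta)=\int(2v-1)^\alpha v^\beta\,dv ,
\]
where $\alpha_V\in\{0,1\}$ and $\beta_V\ge0$ count the factors $2v-1$ and $v$ in $\prod_{j\in\cC}\chi_j$.
For continuous $V$,
\[
m_V(0,\beta)=\frac1{\beta+1},\qquad m_V(1,\beta)=\frac1{\beta+1}\cdot\frac{\beta}{\beta+2}.
\]
For binary $V$, we have $m_V(0,0)=1$, $m_V(1,0)=0$, and $m_V(\alpha,\beta)=1/2$ if $\beta\ge1$.
These formulas show that, for $\alpha+\alpha'\le1$,
\[
m_V(\alpha+\alpha',\beta+\beta')\ge m_V(\alpha,\beta)\,m_V(\alpha',\beta')\ge0 ,
\]
and that the first inequality is strict if neither pair is $(0,0)$.

For $\cC=\cA_*$, every $\beta_V$ is at least $1$, by (\ref{eq:child}) and the choice of $\chi_*$.
Hence $W(\cA_*)>0$.
Split $\cA_*$ into two nonempty parts $\cC_1$ and $\cC_2$.
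The active components are connected by links, and $\chi_*$ shares the variable $Y$ with one of them.
So some $V\in\bR$ occurs in both parts, and
\begin{equation}\label{eq:super}
W(\cA_*)>W(\cC_1)W(\cC_2).
\end{equation}

Suppose $\Pi=\Pi_1\Pi_2$ with nonconstant factors.
Since $\Pi$ has degree one in every $\eta_j$, the variables of $\Pi_1$ and $\Pi_2$ form a partition $\cC_1,\cC_2$ of $\cA_*$.
Since $\Pi(0)=1$, we may assume $\Pi_1(0)=\Pi_2(0)=1$.
Comparing coefficients gives $W(\cA_*)=W(\cC_1)W(\cC_2)$, contrary to (\ref{eq:super}).
Thus $\Pi$ is irreducible.

If $a_1b_0=a_0b_1$, then $b_0\Pi=(b_0+b_1\eta_{\bD})(b_0+a_0\eta_*)$.
Both factors on the right are nonzero, because $b_0(0)=1$.
By unique factorization, $\Pi$ divides one of them.
This is impossible, since each omits one of the variables $\eta_{\bD},\eta_*$.
\end{proof}

An \emph{expression} is a map built from one input function by finitely many products, quotients and integrations over a coordinate.
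On inputs with values in $[1/L,L]$, an expression is bounded above and below by positive constants.

\begin{lemma}\label{lem:expr}
Suppose $P(Y|do(\bX),\bZ)$ is identifiable.
For each $\bD\in\cA$, there is an expression $\cE_{\bD}$ on functions of $\bH_{\bD}$ such that $\cE_{\bD}(p_{\bD})=Q[\bD]$ for all $M\in\cM$.
Its last operations integrate out all of $\bH_{\bD}\setminus\bF_{\bD}$.
\end{lemma}

\begin{proof}
We first show that $\bD$ is reachable.
Take $\bZ'$ from Theorem~\ref{thm:idc}, and consider the models of Lemma~\ref{lem:par} with all variables binary.
If an active $\bD$ met $\bZ'$, then $Q[\bV\setminus(\bX\cup\bZ')]$ would not depend on $\eta_{\bD}$.
By Theorem~\ref{thm:idc}, neither would $\theta$, contrary to Lemma~\ref{lem:irr}.
So the union $\bA_0$ of the active components avoids $\bZ'$.

Each vertex of $\bA_0$ lies in $\bR$ or in $\bZ\setminus\bZ'$.
By (\ref{eq:child}) and acyclicity, it has a directed path inside $\bA_0$ to $\{Y\}\cup(\bZ\setminus\bZ')$.
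Therefore
\[
\bA_0\subseteq\bA':=An(\{Y\}\cup(\bZ\setminus\bZ'))_{G[\bV\setminus(\bX\cup\bZ')]}\subseteq\bA .
\]
Every active component is thus a $C$-component of $G[\bA']$.
It is reachable by Theorems~\ref{thm:id} and~\ref{thm:idc}.

Now write $\bB=An(\bD)_G$, $\bC=\bC_{\bD}$ and $\bH=\bH_{\bD}\subseteq\bB$.
For $V\in\bC$, Q1 and Q2 give
\[
p(v|\bv_{\bB_{<V}})=Q[\bC_{\le V}]/Q[\bC_{<V}].
\]
The right side depends only on $\bH_{\le V}$.
It therefore equals $p(v|\bv_{\bH_{<V}})$, a quotient of marginals of $p_{\bD}$.
Multiplying over $V\in\bC$ writes $Q[\bC]$ as an expression in $p_{\bD}$.

Intersect with $\bC$ a sequence of steps leading from $\bV$ to $\bD$.
The hypotheses of Q1 and Q2 survive intersection, so we obtain a sequence of steps from $\bC$ to $\bD$.
This writes $Q[\bD]$ as an expression in $p_{\bD}$.
Finally, integrate out $\bH\setminus\bF_{\bD}$.
This does not change the value at $p_{\bD}$, since $Q[\bD]$ depends only on $\bF_{\bD}$.
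\end{proof}

For a pilot $q$, define
\begin{equation}\label{eq:Phi}
\Phi(q)=\int y\,\pi_q\,d\bv_{\bR},\qquad
\pi_q=\frac{\prod_{\bD\in\cA}\cE_{\bD}(q_{\bD})}{\int\prod_{\bD\in\cA}\cE_{\bD}(q_{\bD})\,d\bv_{\bR}}\quad\text{at }\bv_{\bS}=\bt .
\end{equation}
We also write $p$ for the family $(p_{\bD})$, so that $\Phi(p)=\theta$ by (\ref{eq:theta}).

A \emph{form of degree $j$} with kernel $\kappa$ is a map on families $f=(f_{\bD})$ given by
\begin{equation}\label{eq:form}
B(f)=\int\kappa(u)\prod_{i=1}^jf_{\bD_i}(\bt_{\bT_i},u_{I_i})\,du,\qquad \bD_i\in\cA,\quad\bT_i\subseteq\bT_{\bD_i}.
\end{equation}
Here $u$ ranges over a finite product of domains $\cX_V$, with repetitions allowed.
The vector $u_{I_i}$ consists of distinct coordinates of $u$, one for each variable of $\bH_{\bD_i}\setminus\bT_i$.
Different factors may share coordinates.
Note that $\nu(\bT_i)\le w$ and $\nu(\bH_{\bD_i})\le d$ for each factor.

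\begin{lemma}\label{lem:taylor}
Let $m\ge1$, and let $q$ and $q+e$ be pilots.
Then $\Phi(q+e)-\Phi(q)$ is a sum of at most $C_m$ terms $B(e)$, where the $B$ are forms of degrees $1,\dots,m+1$ with kernels bounded by $C_m$.
The forms of degree at most $m$ depend only on $q$ and $\bt$.
The terms of degree $m+1$ have total size $O(\|e\|_\infty^{m+1})$.
If $m=1$ and $e=p-q$, they have total size at most $C\rho(q)^2$.
\end{lemma}

\begin{proof}
We use induction on the construction of $\Phi$.
For intermediate quantities, which are functions of $\bv$, we allow terms
\[
\int\kappa(\bv,u)\prod_ie_{\bD_i}(\bv_{\bE_i},u_{I_i})\,du,\qquad\bE_i\subseteq\bH_{\bD_i},
\]
with $u_{I_i}$ filling the variables of $\bH_{\bD_i}\setminus\bE_i$.
The increment $e_{\bD}$ of an input is such a term.

For a product, multiply out the two expansions, using separate integration variables.
If a term has degree above $m+1$, absorb its surplus factors into the kernel, which stays bounded because $|e|\le L$.
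For a reciprocal, let $a\ge c$ be the value at $q$ and $a+r\ge c$ the value at $q+e$.
Then
\[
\frac1{a+r}=\sum_{l=0}^m\frac{(-r)^l}{a^{l+1}}+\frac{(-r)^{m+1}}{a^{m+1}(a+r)} ,
\]
and we multiply out as before.
The last summand contributes only to degree $m+1$, where kernels may depend on $e$.
Multiplication by $y$ changes only the kernels.
Integration over a variable turns it into a new coordinate of $u$ and removes it from every $\bE_i$.

No operation enlarges an $\bE_i$.
After the last operations of $\cE_{\bD_i}$ we have $\bE_i\subseteq\bF_{\bD_i}$, and after integration over $\bR$ we have $\bE_i\subseteq\bT_{\bD_i}$.
Setting $\bv_{\bS}=\bt$ gives forms (\ref{eq:form}).
The first remainder bound is immediate, and the second is the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:lin}
For every pilot $q$, there are functions $b_{\bD,\bT}$ on $\cX_{\bH_{\bD}\setminus\bT}$ with $|b_{\bD,\bT}|\le C$ and $\int b_{\bD,\bT}=0$ such that, for all bounded $e$,
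\[
\partial_\tau\Phi(q+\tau e)\big|_{\tau=0}
=\sum_{\bD\in\cA}\sum_{\bT\subseteq\bT_{\bD}}\int b_{\bD,\bT}(u)\,\frac{e_{\bD}}{q_{\bD}}(\bt_{\bT},u)\,du .
\]
\end{lemma}

\begin{proof}
We claim that every expression $\cE$ on functions of $\bH=\bH_{\bD}$ satisfies
\[
\partial_\tau\log\cE(q_{\bD}+\tau e_{\bD})(\bv)\big|_{\tau=0}
=\sum_{\bE\subseteq\bH}\int_{\cX_{\bH\setminus\bE}}k_{\bE}(\bv,u)\,\frac{e_{\bD}}{q_{\bD}}(\bv_{\bE},u)\,du ,
\]
where $|k_{\bE}|\le C$, $k_{\bE}$ does not depend on $e$, and the mass $c_{\bE}=\int k_{\bE}(\bv,u)\,du$ does not depend on $\bv$.
For the input itself, take $k_{\bH}=1$ and all other kernels zero.
Products add kernels and quotients subtract them.
Integration over $V$ averages the right side against the bounded probability density $\cE(q_{\bD})/\int\cE(q_{\bD})\,dv$.
This turns the term of $\bE$ into a term of $\bE\setminus\{V\}$ with the same mass.
The claim follows, and for $\cE_{\bD}$ only sets $\bE\subseteq\bF_{\bD}$ occur.

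Differentiating (\ref{eq:Phi}) gives
\[
\partial_\tau\Phi\big|_{\tau=0}=\sum_{\bD\in\cA}\int(y-\Phi(q))\,\pi_q\;\partial_\tau\log\cE_{\bD}\big|_{\tau=0}\,d\bv_{\bR}.
\]
By Fubini's theorem, the term of $(\bD,\bE)$ has the required shape with $\bT=\bE\cap\bS$ and a bounded weight.
The weight has integral $c_{\bE}\int(y-\Phi(q))\pi_q\,d\bv_{\bR}=0$.
Let $b_{\bD,\bT}$ be the sum of these weights over all $\bE$ with $\bE\cap\bS=\bT$.
\end{proof}

The next lemma estimates an arbitrary form.
Combining a Taylor expansion with a truncated multiscale estimate of each term is an idea from [Kerkyacharian and Picard 1996] and [Robins et al.\ 2008].
Here the factors may overlap in any pattern, and each is evaluated at fixed values of some coordinates.
Write $\epsilon_N=N^{-1/(2+w)}+N^{-4/(4+d+w)}$.

\begin{lemma}\label{lem:est}
Let $B$ be a known form of degree $j$ with $|\kappa|\le1$.
From $j$ independent samples of size $N$, one can construct $\hat B$ such that $E(\hat B-B(p))^2\le C_j\epsilon_N^2$ for all $M\in\cM$.
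\end{lemma}

\begin{proof}
Constants in this proof may depend on $j$.
We use $d$ only as an upper bound on the $\nu(\bH_{\bD})$.
Replacing it by $\max(d,w+1)$ does not change the order of $\epsilon_N$, so we assume $d>w$.

\emph{Projections.}
At level $k\ge0$, cut each continuous domain $\cX_V$ into $2^{\lceil k/s_V\rceil}$ equal intervals, and each binary domain into its two points.
These partitions are nested.
For $\bH=\bH_{\bD}$, let $K_k$ be the kernel of the orthogonal projection onto functions that are, on each product cell, polynomials of degree below $s_V$ in each continuous $V$.
Then $|K_k|\le C2^{k\nu(\bH)}$, and $K_k$ vanishes unless its two arguments lie in the same cell.

This projection is a product of one-coordinate projections, each bounded in sup norm uniformly in $k$.
By Taylor's theorem, each of them moves $p_{\bD}$ by at most $C2^{-k}$.
Telescoping over the coordinates shows that their product also moves $p_{\bD}$ by at most $C2^{-k}$, at every point.

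Let $\bV^{i,1},\dots,\bV^{i,N}$ be the $i$-th sample.
With $\bH=\bH_{\bD_i}$ and $K_{-1}=0$, put
\[
\hat f_{i,k}(u)=\frac1N\sum_{l=1}^N(K_k-K_{k-1})\big((\bt_{\bT_i},u),\bV^{i,l}_{\bH}\big).
\]
Let $f_{i,k}=E\hat f_{i,k}$ and $\xi_{i,k}=\hat f_{i,k}-f_{i,k}$.
Then $\|f_{i,k}\|_\infty\le C2^{-k}$, and $\sum_kf_{i,k}=p_{\bD_i}(\bt_{\bT_i},\cdot)$ uniformly.
For $k\ge1$, the covariance function $\Gamma_{i,k}$ of $\xi_{i,k}$ satisfies
\[
|\Gamma_{i,k}(u,u')|\le\frac CN\Big(1+2^{k\nu(\bH)}\,1\{u,u'\text{ share a cell of level }k-1\}\Big).
\]
The set in the indicator has measure at most $C2^{-k\nu(\bH\setminus\bT_i)}$.
Hence
\begin{equation}\label{eq:cov}
\sup|\Gamma_{i,k}|\le C\,2^{kd}/N,\qquad\iint|\Gamma_{i,k}|\le C\,2^{kw}/N .
\end{equation}
These bounds are trivial for $k=0$.
They also hold for the covariance of $\sum_{k'\le k}\xi_{i,k'}$, which is a centered sample mean of $K_k$.

\emph{The estimator.}
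For $\bk\in\{0,1,\dots\}^j$ and $J\subseteq\{1,\dots,j\}$, write $|\bk_J|=\sum_{i\in J}k_i$.
For nonempty $J$, put
\[
\sigma_J(\bk)=N^{-|J|/2}\,2^{\{d|\bk_J|-(d-w)\max_{i\in J}k_i\}/2}.
\]
Let $\Lambda$ be the set of $\bk$ such that $\sigma_J(\bk)\le2^{-|\bk_J|}$ for all nonempty $J$.
Each $\sigma_J$ is nondecreasing in each coordinate, so $\Lambda$ is closed under decreasing coordinates.
The condition for $J=\{i\}$ is $2^{(2+w)k_i}\le N$, so $\Lambda$ is finite.
Define
\begin{equation}\label{eq:Bhat}
\hat B=\sum_{\bk\in\Lambda}\int\kappa(u)\prod_{i=1}^j\hat f_{i,k_i}(u_{I_i})\,du .
\end{equation}

\emph{A summation bound.}
For $|J|=r\ge2$, we claim that
\begin{equation}\label{eq:sum}
\sum_{\bk_J}\min\{2^{-|\bk_J|},\sigma_J(\bk)\}\le CN^{-4/(4+d+w)} .
\end{equation}
Put $l=|\bk_J|$ and $g=r\max_{i\in J}k_i-l\ge0$.
The pair $(l,g)$ determines the maximum, and every $k_i$ is within $g$ of it.
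So at most $(g+1)^r$ vectors have a given $(l,g)$.
With $d_r=((r-1)d+w)/r>0$, we have
\[
\sigma_J=A_g2^{d_rl/2},\qquad A_g=N^{-r/2}2^{-(d-w)g/(2r)} .
\]
Summing two geometric series gives $\sum_l\min(2^{-l},A_g2^{d_rl/2})\le CA_g^{2/(2+d_r)}$.
Since $d>w$, the sum over $g$ with weights $(g+1)^r$ converges, and the total is at most $CN^{-r/(2+d_r)}$.
Finally,
\[
\frac{2+d_r}{r}=\frac2r+\frac{r-1}{r^2}\,d+\frac w{r^2}\le\frac{4+d+w}4 .
\]
This proves (\ref{eq:sum}).

\emph{Bias.}
By independence of the samples, $|E\hat B-B(p)|\le C\sum_{\bk\notin\Lambda}2^{-(k_1+\dots+k_j)}$.
Each $\bk\notin\Lambda$ violates the condition for some $J$.
Fix that $J$ and sum the geometric series in the coordinates outside it.
If $|J|\ge2$, the remaining sum is bounded by (\ref{eq:sum}).
If $|J|=1$, it is the sum of $2^{-k}$ over $2^{(2+w)k}>N$, which is at most $2N^{-1/(2+w)}$.

\emph{Stochastic error.}
Expanding the product gives $\hat B-E\hat B=\sum_{J\ne\emptyset}\sum_{\bk\in\Lambda}\zeta_{J,\bk}$, where
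\[
\zeta_{J,\bk}=\int\kappa(u)\prod_{i\notin J}f_{i,k_i}(u_{I_i})\prod_{i\in J}\xi_{i,k_i}(u_{I_i})\,du .
\]
By independence again,
\[
E\zeta_{J,\bk}^2\le C\,4^{-|\bk_{J^c}|}\iint\prod_{i\in J}|\Gamma_{i,k_i}(u_{I_i},u'_{I_i})|\,du\,du'
\le C\,4^{-|\bk_{J^c}|}\sigma_J(\bk)^2 .
\]
In the last step we used the integral bound in (\ref{eq:cov}) for one index with the largest $k_i$, and the sup bound for the others.

For $|J|\ge2$, the minimum in (\ref{eq:sum}) equals $\sigma_J$ on $\Lambda$.
Minkowski's inequality then bounds the $L^2$ norm of $\sum_{\bk\in\Lambda}\zeta_{J,\bk}$ by $C\epsilon_N$.

For $J=\{i\}$, fix the other coordinates.
The admissible values of $k_i$, if there are any, form an interval $\{0,\dots,k\}$ with $2^{(2+w)k}\le N$.
Sum over this interval first, and apply (\ref{eq:cov}) to $\sum_{k'\le k}\xi_{i,k'}$.
The resulting $L^2$ norm is at most
\[
C2^{-|\bk_{J^c}|}N^{-1/2}2^{kw/2}\le C2^{-|\bk_{J^c}|}N^{-1/(2+w)} .
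\]
Summing over the other coordinates finishes the proof.
\end{proof}

The last lemma is the standard chi-square method.

\begin{lemma}\label{lem:test}
Let $P_0$ be the law of the sample under a model in $\cM$ with effect $\theta_0$.
Let $P_1$ be a finite mixture of sample laws of models in $\cM$ with $|\theta-\theta_0|\ge\Delta$.
If $\int(dP_1/dP_0)^2dP_0\le K$, then $\cR_N\ge\Delta/(1+\sqrt K)$.
\end{lemma}

\begin{proof}
If an estimator has maximal root mean squared error $r$, the triangle and Cauchy--Schwarz inequalities give
$\Delta-r\le E_{P_1}|\hat\theta-\theta_0|\le\sqrt K\,r$.
\end{proof}

\subsection{Proofs of the theorem and the corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).}
Fix $\bD$ and $\bT$.
Let $\bar q=\int q_{\bD}(\bt_{\bT},u)\,du$ and $\bar p=\int p_{\bD}(\bt_{\bT},u)\,du$.
With $b_{\bD,\bT}$ from Lemma~\ref{lem:lin}, define
\begin{equation}\label{eq:pseudo}
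\widetilde Y_{\bD,\bT}=\frac{\bar q\;b_{\bD,\bT}(u)}{q_{\bD}(\bt_{\bT},u)},\qquad u=\text{the observed value of }\bH_{\bD}\setminus\bT .
\end{equation}
This is bounded by $C$.
Let $\ell_{\bD,\bT}$ be the corresponding summand in Lemma~\ref{lem:lin} for $e=p-q$.
Since $\int b_{\bD,\bT}=0$,
\[
\ell_{\bD,\bT}=\int b_{\bD,\bT}(u)\frac{p_{\bD}}{q_{\bD}}(\bt_{\bT},u)\,du,
\qquad\text{so}\qquad
E[\widetilde Y_{\bD,\bT}|\bT=\bt_{\bT}]=\frac{\bar q}{\bar p}\,\ell_{\bD,\bT}.
\]
Both $|\ell_{\bD,\bT}|$ and $|\bar q/\bar p-1|$ are at most $C\rho(q)$.
The regression therefore differs from $\ell_{\bD,\bT}$ by at most $C\rho(q)^2$.

Now apply Lemma~\ref{lem:taylor} with $m=1$.
Its part of degree one equals the derivative in Lemma~\ref{lem:lin}, as one sees by replacing $e$ with $\tau e$ and letting $\tau\downarrow0$.
Thus $|\theta-\Phi(q)-\sum\ell_{\bD,\bT}|\le C\rho(q)^2$, and (\ref{eq:dec}) follows.

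\medskip
\emph{Local alternatives.}
Fix $\bD\in\cA$ and use the models of Lemma~\ref{lem:par}.
Give all other active components the bandwidth $h_0$.
A nonzero polynomial cannot vanish on an open box.
By Lemma~\ref{lem:irr}, we can therefore fix the coefficients of these components, as small as we wish, so that $a_1b_0-a_0b_1\ne0$.
Let $M_0$ be the model with $\eta_{\bD}=0$, and let $p_0$ be its density.
Take the coefficients so small that $p_0-1$ has sup norm and all coordinatewise H\"older norms at most $1/4$.

For $0<\delta\le1$, let $M_\delta$ have $\eta_{\bD}=c_0\delta$, with bandwidths $h_V=h_0\delta^{1/s_V}$ in $\chi_{\bD}$.
Its density is
\[
p_\delta=p_0(1+c_0\delta\chi_{\bD}).
\]
The $C^{s_V}$ norm of $\phi_V$ is $O(h_V^{-s_V})=O(1/\delta)$.
So the coordinatewise norms of $\delta\chi_{\bD}$ are bounded uniformly in $\delta$.
For a small fixed $c_0>0$, all the models $M_0,M_\delta$ therefore lie in $\cM$.
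By Lemma~\ref{lem:irr},
\begin{equation}\label{eq:sep}
|\theta(M_\delta)-\theta(M_0)|=\frac{|a_1b_0-a_0b_1|\,c_0\delta}{b_0(b_0+b_1c_0\delta)}\ge c\,\delta .
\end{equation}
Moreover, $p_\delta-p_0$ is $O(\delta)$ in sup norm, and it vanishes unless $|v-t_V|\le h_V$ for every continuous $V\in\bT_{\bD}$.

\medskip
\emph{Part (ii).}
Suppose that each $\bT\in\mathcal T$ omits some continuous $V\in\bT_{\bD}$.
Then
\[
\int|p_\delta-p_0|(\bt_{\bT},u)\,du=O(\delta h_V)=o(\delta).
\]
Use (\ref{eq:nec}) with the model $M_0$ just constructed.
Each regression in it changes by $o(\delta)$ between $M_0$ and $M_\delta$.
Its right side is zero at $M_0$ and $O(\delta^2)$ at $M_\delta$.
Hence $\theta(M_\delta)-\theta(M_0)=o(\delta)$, contrary to (\ref{eq:sep}).

\medskip
\emph{Part (iii), lower bound.}
Choose $\bD$ with $\nu(\bT_{\bD})=w$.
Then
\[
\int p_\delta^2/p_0=1+c_0^2\delta^2\int p_0\chi_{\bD}^2\le1+C\delta^{2+w}.
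\]
Take $\delta=N^{-1/(2+w)}$.
Lemma~\ref{lem:test} applies with $K=\exp(C)$ and $\Delta=c\delta$.

\medskip
\emph{Part (iii), upper bound.}
Since $\theta\in[0,1]$, we may assume that $N$ is large.
On half of the data, let $q_{\bD}$ be the histogram of $\bH_{\bD}$ with $\lceil N^{1/(4|\bV|)}\rceil$ equal intervals in each continuous coordinate, clipped to $[1/L,L]$.
Its cells have measure at least $cN^{-1/4}$.
By Hoeffding's inequality and a union bound, with probability at least $1-C/N$ all cell frequencies are within $N^{-3/8}$ of their means.
On this event $\|p-q\|_\infty\le CN^{-\beta}$, where $\beta>0$ is the minimum of $1/8$ and the numbers $\min(s_V,1)/(4|\bV|)$.

Fix $m\ge1$ with $(2m+2)\beta\ge1$, so that $E\|p-q\|_\infty^{2m+2}\le C/N$.
Apply Lemma~\ref{lem:taylor} with $e=p-q$.
The terms of degree $m+1$ have root mean square at most $CN^{-1/2}\le C\epsilon_N$.

In each remaining term, multiply out the factors $p-q$ and absorb the factors $q$ into the kernel.
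This gives a constant plus a bounded number of forms evaluated at $p$.
Their degrees are at most $m$, and their kernels are bounded by $C$.
The constant and the kernels are known once the first half of the data is given.
Split the second half into $m$ samples of size $\lfloor N/(2m)\rfloor$, and estimate each form by Lemma~\ref{lem:est}, conditionally on the first half.
By Minkowski's inequality, the sum of the constant and these estimates has root mean squared error at most $C\epsilon_N$.

\medskip
\emph{Part (iv).}
We use a random-sign construction of the kind in [Birg\'e and Massart 1995; Robins et al.\ 2009].
Take the complete directed acyclic graph, without bidirected edges, in the order $\bW,\bX',X_0,Y$.
Here $X_0$ and $Y$ are binary, and $\bW,\bX'$ are any sets of continuous variables with $\nu(\bW)=d-w$ and $\nu(\bX')=w$.
Let $\bX=\bX'\cup\{X_0\}$ and $\bZ=\emptyset$.
Then $\bT_{\{Y\}}=\bX$ and $\bH_{\{Y\}}=\bV$, so the width is $w$ and the local dimension is $d$.
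Every density bounded above and away from zero comes from a model, and $\theta=E\big[E[Y|\bW,\bX=\bx]\big]$.

Let $0<\delta\le1$, and cut each coordinate $V\in\bW$ into $\lceil\delta^{-1/s_V}\rceil$ equal intervals.
This gives $J\asymp\delta^{-(d-w)}$ boxes.
Let $\psi_l$ be the tensor product of copies of $\phi$, rescaled to the $l$-th box.
For $\lambda\in\{-1,1\}^J$, using bandwidths $h_V=h_0\delta^{1/s_V}$, put
\[
g_\lambda=c_0\delta\sum_{l=1}^J\lambda_l\psi_l(\bv_{\bW})\prod_{V\in\bX'}\phi_V(v),\qquad
p_\lambda=1+\{\phi_{X_0}(x_0)+2y-1\}\,g_\lambda .
\]
The $r$-th derivative of $g_\lambda$ in $V$ is $O(c_0\delta^{1-r/s_V})$ for $r\le\lceil s_V\rceil$.
Its $C^{s_V}$ norm is thus $O(c_0)$, and these models lie in $\cM$ for small $c_0$.

Under $p_\lambda$, the vector $\bW$ is uniform and $E[2Y-1|\bW,\bX=\bx]=g_\lambda/(1+g_\lambda)$.
Since $\int g_\lambda\,d\bv_{\bW}=0$, evaluation at $\bx$ gives
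\[
\theta-\frac12=-\frac12\int\frac{g_\lambda^2}{1+g_\lambda}\,d\bv_{\bW}\le-c\,\delta^2 .
\]
The uniform density has $\theta=1/2$.
Let $P_0$ be its sample law, and let $P_1$ be the uniform mixture of the sample laws of the $p_\lambda$.
We have
\[
\int p_\lambda p_{\lambda'}=1+2\int g_\lambda g_{\lambda'}=1+\gamma\sum_l\lambda_l\lambda'_l,\qquad0<\gamma\le C\delta^{2+d}.
\]
Therefore
\[
\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0
=E_{\lambda,\lambda'}\Big(1+\gamma\sum_l\lambda_l\lambda'_l\Big)^N
\le\exp(N^2\gamma^2J/2)\le\exp(CN^2\delta^{4+d+w}).
\]
With $\delta=N^{-2/(4+d+w)}$, Lemma~\ref{lem:test} gives $\cR_N\ge cN^{-4/(4+d+w)}$.
Together with (\ref{eq:rate}), this proves (iv) and the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first inequality follows from (\ref{eq:dec}) and the triangle inequality.
Write $\widetilde Y_{\bD,\bT}=\widetilde y(u)$ as in (\ref{eq:pseudo}).
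Then
\[
\mu_{\bD,\bT}(\bv_{\bT})=\frac{\int\widetilde y(u)\,p_{\bD}(\bv_{\bT},u)\,du}{\int p_{\bD}(\bv_{\bT},u)\,du}.
\]
The function $\widetilde y$ is bounded and does not depend on $\bv_{\bT}$.
So the numerator and the denominator inherit the coordinatewise smoothness of $p$.
The denominator is at least $1/L$, which gives the claimed smoothness of the quotient.
The last assertion follows by conditioning on the pilot and using Minkowski's inequality and $\nu(\bT)\le w$.
\end{proof}

\end{document}
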